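# When Multi-Party Differential Privacy Can Be Exact: Perfectly Secure Computation with Real Probabilities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Secure Multi-Party Computation (MPC) lets servers run a Differential Privacy (DP) mechanism without a trusted curator. Existing MPC samplers for discrete Gaussian noise have statistical error $2^{-\lambda}$ and a cost that grows with $\lambda$. We determine when this can be avoided, for every randomized functionality with finitely many inputs and countably many outputs. We consider protocols that stop with probability one, have a public traffic pattern, and allow unrestricted local computation.

Given ideal circuit evaluation, a functionality has a perfectly secure protocol if and only if two conditions hold. The first is a finiteness condition, automatic for finite output sets. The second is that its probabilities are algebraic numbers, up to factors that each depend on one party's input and output. The conditions are necessary against one semi-honest party and sufficient against any malicious coalition. They also decide whether the error can tend to zero at stochastically bounded cost, and they characterize perfect semi-honest security with an honest majority and no ideal help.

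For a count shared modulo a fixed integer, the discrete Gaussian mechanism with public output can be exact if and only if $e^{1/\sigma^2}$ is algebraic. If only one server receives the output, it is never exact. When $2\sigma^2\ln 2$ is an integer, we also give a two-party sampler for truncated discrete Gaussian noise that is exact in the same model. Its expected cost is optimal up to an additive polylogarithmic term and a constant factor.

**KEYWORDS:** Differential Privacy; Multi-Party Computation; Perfect Security; Exact Sampling

## 1 INTRODUCTION

Differential Privacy (DP) protects individuals by adding noise to aggregate results, and the guarantee depends on the precise law of that noise. For this reason, Canonne, Kamath and Steinke [6] proposed discrete Gaussian noise together with an *exact* sampler for every rational $\sigma^2$.

Secure Multi-Party Computation (MPC) replaces the trusted curator who would run this sampler by several servers. Wei et al. [19] gave a discrete Gaussian sampler suited to malicious MPC, using rejection sampling with revealed acceptance bits. Their output is only approximately right, for three reasons: the range is truncated, the coin biases are rounded, and the number of trials is capped. The total error $2^{-\lambda}$ is added to the failure probability of DP, and the cost grows with $\lambda$.

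It is natural to ask which of these errors are inherent. The classical completeness theorems [5, 14] do not answer this question, because they apply to circuits and therefore to rational probabilities. Following a statement in Yao's first paper on MPC [20], Kopp and Wiltshire-Gordon [16] settled the case of one hidden coin computed without interaction from finite random sources. To our knowledge, no characterization was known for general functionalities or for protocols with an unbounded number of trials.

We give such a characterization in the model of Section 3.1. There, inputs range over finite sets, the traffic pattern is public, and local computation is unrestricted.

- **Characterization (Theorem 3.2).** Given ideal circuit evaluation, perfect security is possible exactly when a finiteness condition holds and
$$F(y\mid x)=A(x,y)\prod_i h_i(x_i,y_i),$$
with $A$ algebraic and the $h_i$ arbitrary. The condition does not depend on the number of corruptions or on whether they are malicious. When it fails, no protocols of bounded expected cost have errors tending to zero.
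- **DP mechanisms (Corollaries 5.1 and 5.2).** A mechanism with additively shared input and public output can be exact if and only if its likelihood ratios are algebraic. For the discrete Gaussian mechanism this excludes every rational $\sigma^2$, but admits a dense set of other values. For these values the expected cost is finite, so it does not depend on $\lambda$.
- **Noise sampling (Theorems 6.1 and 6.2).** For two parties and integral $2\sigma^2\ln2$, we remove the rounding and trial-count errors of [19]. The dependence on $\lambda$ cannot be removed: for any fixed $\sigma$, two parties need expected cost $\Omega(\lambda)$ to share a discrete Gaussian sample modulo a suitable $Q=2^{o(\lambda)}$.

Our general protocol is a feasibility result, and we do not claim that it is practical.

Section 2 gives background, and Section 3 states the model and the main theorem. Section 4 constructs the protocol. Section 5 proves necessity and derives the consequences for DP. Section 6 treats the cost of noise sampling, Section 7 discusses related work, and Section 8 concludes.

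## 2 PRELIMINARY

### 2.1 Secure Multiparty Computation

There are $m\ge2$ parties. Party $P_i$ has a finite input set $X_i$ and a countable output set $Y_i$. A *functionality* $F$ assigns to each $x\in\prod_i X_i$ a distribution $F(\cdot\mid x)$ on $\prod_i Y_i$. We write $w_i=(x_i,y_i)$ and $F(w)=F(y\mid x)$.

A party's *view* consists of its input, its coins, and everything it sends or receives. A protocol is *1-private with error $\delta$* if each $i$ has a simulator $\mathsf{Sim}_i$ with the following property. For every $x$, the real pair $(\text{view}_i,y)$ is within statistical distance $\delta$ of $(\mathsf{Sim}_i(x_i,y_i),y)$, where $y\sim F(\cdot\mid x)$.

A protocol is *fully secure* if it has zero simulation error against every static coalition of fewer than $m$ parties, both semi-honest and malicious, and honest parties obtain output with probability one. Simulators may be computationally unbounded.

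### 2.2 Discrete Noise for Differential Privacy

The discrete Gaussian $\mathcal N_{\mathbb Z}(\sigma)$ gives $z\in\mathbb Z$ probability proportional to $e^{-z^2/(2\sigma^2)}$. Its restriction to $|z|<N$ is denoted $\mathcal N_{\mathbb Z,N}(\sigma)$. The discrete Laplace distribution $\mathcal L_{\mathbb Z}(\tau)$ has weights $e^{-|z|/\tau}$. Each corresponding mechanism adds one sample to an integer statistic.

### 2.3 Algebraic Numbers

A *derivation* is an additive map $D:\mathbb R\to\mathbb R$ with $D(ab)=aDb+bDa$. Every derivation vanishes on $\mathbb Q$. We use two standard facts [17].

- If $\rho$ is transcendental over a subfield $\mathbb K\subset\mathbb R$, some derivation vanishes on $\mathbb K$ and has $D\rho=1$.
- (Hermite–Lindemann) If $a\neq0$ is algebraic, then $e^a$ is transcendental.

## 3 EXACT SAMPLING IN MPC

### 3.1 System Model

A protocol is a sequence of calls to an ideal evaluator of Boolean circuits with fan-in two. A circuit may read bits fed by the parties, wires stored from earlier calls, and fresh hidden uniform bits. It has private outputs for each party, and public outputs. A missing input bit is read as 0.

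The public outputs so far determine the next circuit, or that the protocol stops. Each party then computes its output locally. Local computation is unrestricted and may use coins of any real bias. On every input, the protocol must stop with probability one.

Private messages, broadcast and oblivious transfer (OT) are all special circuits. The model therefore contains every protocol over these resources in which the traffic pattern, including the stopping time, is visible to all parties.

The *schedule* of an execution lists the circuits called and their public outputs. Its *cost* is the total number of gates, fed bits, hidden bits and output bits, and is at least one per call. Only finitely many schedules have cost at most $C$.

A family of protocols has *stochastically bounded cost* if for each $\eta>0$ there is a $C$ such that every member, on every input, costs more than $C$ with probability at most $\eta$. A uniform bound on the expected cost implies this.

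### 3.2 Existing Solutions

Kopp and Wiltshire-Gordon [16] proved the following. Suppose a bit is a function of $m$ independent finite random variables and is independent of every $t$ of them. For $1\le t<m/2$, its possible biases are the algebraic numbers in $[0,1]$. For $m/2\le t<m$, they are the rational ones. Table 1 compares this with other results.

**Table 1: Results on exact sampling.**

| Work | Task | Length of a run | What is exact |
|---|---|---|---|
| [5, 14] | finite functionalities | bounded | rational probabilities suffice |
| [16] | one hidden coin | bounded | algebraic if $t<m/2$, otherwise rational |
| [4] | one sampler, with time independent of output | unbounded | finite support and rational probabilities |
| [19] | discrete Gaussian noise | bounded | error $2^{-\lambda}$ |
| Ours | all functionalities of Section 2.1 | unbounded | (D1) and (D2) below |

### 3.3 The Characterization

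**Definition 3.1.** A *point* of $F$ is a tuple $w$ with $F(w)>0$. Its coordinate $w_i$ is called a *value* of $P_i$.

- Two points are adjacent if they agree in some coordinate. A *component* is a connected component of this graph. Each value occurs in exactly one component.
- The *profile* of a value $v$ of $P_i$ is the function $w_{-i}\mapsto F(v,w_{-i})$. Two values of $P_i$ have the same *type* if they contain the same input and have proportional profiles.
- A finitely supported integer vector $n$ on the points is *balanced* if $\sum_{w:w_i=v}n(w)=0$ for all $i$ and $v$. The number $\prod_wF(w)^{n(w)}$ is then a *cross ratio* of $F$.

**Theorem 3.2.** *For a functionality $F$ with finite input sets and countable output sets, the following are equivalent in the model of Section 3.1.*

*(a) $F$ has a fully secure protocol.*

*(b) $F$ has a 1-private protocol with error 0.*

*(c) $F$ has 1-private protocols with stochastically bounded cost and errors tending to 0.*

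*(d) Both of the following hold:*

- *(D1) only finitely many types occur in each component;*
- *(D2) every cross ratio is algebraic.*

*If the output sets are finite, (D1) is automatic and the protocol in (a) can be chosen to have finite expected cost.*

We call such an $F$ *exactly realizable*. The implication (a)⇒(b) is immediate. For (b)⇒(c), use a constant family: the protocol stops with probability one and there are finitely many inputs. We prove (d)⇒(a) in Section 4 and (c)⇒(d) in Section 5.1.

For example, let $P_1$ hold a bit and let $P_2$ receive it flipped with probability $p\in(0,1)$. The cross ratios are the powers of $((1-p)/p)^2$, so this randomized response is exactly realizable if and only if $p$ is algebraic. If only the input 1 can be flipped, there is no nonzero balanced vector, and every real $p$ is attainable.

**Lemma 3.3.** *(D2) holds if and only if there are positive algebraic numbers $A(w)$ and positive reals $h_i(v)$ such that, on all points,*
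$$F(w)=A(w)\prod_{i}h_i(w_i).\tag{1}$$

*Proof:* The factors $h_i$ cancel in every cross ratio, so (1) implies (D2).

For the converse, let $\Lambda\subset\mathbb R$ be the $\mathbb Q$-subspace of logarithms of positive algebraic numbers. Consider the $\mathbb Q$-vector space with the points as a basis. Let $\partial$ be the linear map sending $w$ to the formal sum $\sum_i(i,w_i)$. By (D2), after clearing denominators, the linear map $w\mapsto\ln F(w)+\Lambda$ vanishes on $\ker\partial$. It therefore equals $\psi\circ\partial$ for some linear map $\psi$ into $\mathbb R/\Lambda$. Choose $\ln h_i(v)$ in the coset $\psi(i,v)$. ∎

## 4 OUR METHOD

### 4.1 Overview

Assume (d) and fix a factorization (1). A circuit can work only with rounded constants, so we let the parties do the rounding at random and without bias. Three steps turn this into an exact protocol.

First, $P_i$ rounds its own factor $h_i$. Averaging over the honest parties restores their factors exactly. What remains depends only on what the corrupt parties know.

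Second, the factor $A$ belongs to no single party. We carry it as a sum over Galois conjugates, which the circuit can compute in rational arithmetic. The expected contribution of any one honest party cancels all conjugates except the right one.

Third, rounded probabilities do not sum to one. We aim slightly low and make up the deficit in later rounds. The rounded probabilities then increase to $F$ for *every* choice of roundings, so no party can poison the output and no input needs to be checked.

### 4.2 Reducing to Finite Components

Choose a representative $\bar v$ of each type, and write the profile of $v$ as $a_i(v)$ times the profile of $\bar v$. Replacing one coordinate at a time gives $F(w)=F(\bar w)\prod_ia_i(w_i)$. The sum of $a_i$ over a type is finite, because the values of a type share one input. Let $\kappa_i$ be $a_i$ normalized to sum to one on each type.

Let $\bar F$ run $F$ and give each party the representative of its value. Then
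$$F(w)=\bar F(\bar w)\prod_i\kappa_i(w_i).$$
Thus $F$ is $\bar F$ followed by local sampling from the $\kappa_i$.

A fully secure protocol for $\bar F$ therefore gives one for $F$. The simulator replaces the corrupt parties' values by their representatives. For a semi-honest party, it draws the coins of the last step conditioned on the true output.

The functionality $\bar F$ also has the form (1). Each of its components lies in a component of $F$ and is finite by (D1). So from now on we assume that all components are finite.

### 4.3 Rounding the Probabilities

Fix a component $\mathcal C$. By the primitive element theorem, some real algebraic integer $\alpha$ satisfies $A(w)\in\mathbb Q(\alpha)$ for all $w\in\mathcal C$. After moving a common denominator into $h_1$, we have $A(w)=a_w(\alpha)$ with $a_w\in\mathbb Z[T]$.

Let $f$ be the minimal polynomial of $\alpha$, with roots $\alpha_1=\alpha,\dots,\alpha_d$. For $p\in\mathbb R[T]$, define
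$$\mathrm{Tr}(p)=\sum_{j=1}^dp(\alpha_j),\qquad \ell(T)=\frac{f(T)}{(T-\alpha)f'(\alpha)}\in\mathbb R[T].$$
The power sums of the $\alpha_j$ are integers. Hence $\mathrm{Tr}(p)$ is a dyadic rational whenever the coefficients of $p$ are. Also, $\ell$ equals 1 at $\alpha$ and 0 at the other roots, so
$$\mathrm{Tr}(\ell^r p)=p(\alpha)\qquad\text{for all } r\ge1.\tag{2}$$

Give each component a start round $k_{\mathcal C}\ge1$, such that only finitely many components have started by any given round. For $k\ge k_{\mathcal C}$, put
$$\epsilon_k=2^{-(k-k_{\mathcal C}+1)},\qquad\gamma_k=(1-\epsilon_k)^{1/m}.$$
We suppress the dependence of these quantities on $\mathcal C$.

In round $k$, party $P_i$ rounds the polynomial $\gamma_kh_i(v)\ell(T)$ for each of its values $v$ in $\mathcal C$. Each of the $d$ coefficients $\xi$ is replaced by
$$2^{-b_k}\big(\lfloor2^{b_k}\xi\rfloor+r\big).$$
The integer part is hard-wired in the circuit, and $r$ is a bit fed by $P_i$. An honest party independently sets $r=1$ with probability $2^{b_k}\xi-\lfloor2^{b_k}\xi\rfloor$. Call the resulting polynomial $p^k_{i,v}$. For an honest party,
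$$\mathbb E\big[p^k_{i,v}\big]=\gamma_kh_i(v)\,\ell.\tag{3}$$

For $w\in\mathcal C$, define the dyadic rational
$$M_k(w)=\mathrm{Tr}\Big(a_w\prod_ip^k_{i,w_i}\Big),$$
and set $M_k(w)=0$ for $k<k_{\mathcal C}$.

Without rounding, (1) and (2) would give $M_k(w)=(1-\epsilon_k)F(w)$. Each coefficient moves by at most $2^{-b_k}$, and $\mathcal C$ is finite. So we can choose the precision $b_k$ such that, for all fed bits and all $w\in\mathcal C$,
$$\big(1-\tfrac54\epsilon_k\big)F(w)\le M_k(w)\le\big(1-\tfrac34\epsilon_k\big)F(w).\tag{4}$$

**Lemma 4.1.** *For every choice of the fed bits and every point $w$, the sequence $M_k(w)$ starts at 0, is nondecreasing, and converges to $F(w)$.*

*Proof:* At the start round, (4) gives $M_k(w)\ge\frac38F(w)$. After it, $\epsilon_{k-1}=2\epsilon_k$, so $M_{k-1}(w)\le(1-\frac32\epsilon_k)F(w)\le M_k(w)$. Convergence follows from (4). ∎

### 4.4 Sampling the Output

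> **Algorithm 1: ExactSampling($F$)**
>
> **Input:** $x_i$ from each $P_i$. An invalid encoding is replaced by a default input.
>
> **Stored:** $x$, the previous values of $M$, and a hidden uniform $U\in[0,1)$ whose bits are drawn when first needed.
>
> **for** $k=1,2,\dots$ **do**
>
> 1. Each party feeds its rounding bits for all its values in the components that have started.
> 2. Compute $M_k(x,y)$ for all points $(x,y)$ in these components.
> 3. Starting at $\sum_yM_{k-1}(x,y)$, lay out consecutive half-open intervals of lengths $M_k(x,y)-M_{k-1}(x,y)$, in a fixed order of $y$.
> 4. If $U$ lies in the interval of $y$, publish *accept*, give $y_i$ to $P_i$, and stop. Otherwise publish *reject* and set all private outputs to 0.

The endpoints in a round are dyadic, with a publicly bounded denominator. So each round reads finitely many bits of $U$ and is one Boolean circuit that depends only on $k$.

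**Theorem 4.2.** *Algorithm 1 is fully secure for $F$. If $F$ has finite output sets and all components start in round 1, its expected cost is finite.*

*Proof:* Let $S$ be the corrupt set, with $|S|<m$, and fix the adversary's coins. Until the last round, the adversary sees only *reject*. Its inputs $x_S$ and its bits for all rounds are therefore fixed in advance, by running it on the all-reject history. We may also draw the honest parties' bits in advance.

By Lemma 4.1 and monotone convergence, the intervals partition $[0,1)$ for every choice of bits. So the protocol stops with probability one. Moreover, its output has law $F(\cdot\mid x)$, which handles $S=\emptyset$.

Now let $S\neq\emptyset$, and let $K$ be the last round. For a point $w=(x,y)$,
$$\Pr[K=k,\ \text{output } y]=\mathbb E\big[M_k(w)-M_{k-1}(w)\big],$$
where the expectation is over the honest bits.

The quantity $M_k(w)$ is linear in each party's polynomial, and the honest parties' polynomials are independent. There is at least one honest party, so (3) and (2) give, for $k\ge k_{\mathcal C}$,
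$$\mathbb E[M_k(w)]=\mathrm{Tr}\Big(a_w\prod_{i\in S}p^k_{i,w_i}\prod_{i\notin S}\gamma_kh_i(w_i)\ell\Big)=F(w)\,B_k(w_S),$$
where
$$B_k(w_S)=\gamma_k^{m-|S|}\prod_{i\in S}\frac{p^k_{i,w_i}(\alpha)}{h_i(w_i)}.$$
Set $B_k=0$ before the start round.

The tuple $w_S$ determines the component. Hence $B_k$ depends only on $w_S$ and the adversary's own bits. By Lemma 4.1, $B_k$ is nondecreasing from 0 to 1. We conclude that
$$\Pr[K=k,\ \text{output } y]=F(y\mid x)\big(B_k(w_S)-B_{k-1}(w_S)\big).$$

The simulator sends $x_S$ to the ideal functionality and receives $y_S$. It draws $k$ with probability $B_k-B_{k-1}$. It then shows the adversary $k-1$ rejections, followed by *accept* and $y_S$. By the last display, the view and all outputs have exactly their real joint law. If the coalition is semi-honest, the simulator uses its true inputs, so that case is covered too.

For finite output sets, $b_k=k+O(1)$ suffices in (4). Round $k$ then costs $\mathrm{poly}(k)$, and (4) gives $\Pr[K>k]\le\frac54 2^{-k}$. The expected cost is finite. ∎

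### 4.5 Extension to Protocols without an Ideal Evaluator

**Corollary 4.3.** *Consider protocols over private channels that have a public traffic pattern and stop with probability one. Conditions (D1) and (D2) are necessary and sufficient for perfect security against $t$ static corruptions in each of these settings:*

1. *semi-honest, with $1\le t<m/2$;*
2. *both semi-honest and malicious, with $1\le t<m/3$;*
3. *semi-honest with ideal OT, with $1\le t<m$.*

*Proof:* Such protocols lie in our model and are 1-private, so the conditions are necessary.

For sufficiency, evaluate each call with the BGW protocol [1, 5] in settings 1 and 2, and with GMW [14] in setting 3. Keep the stored wires secret-shared. In setting 2, use Shamir shares, which the next circuit decodes with error correction. Each hidden bit is the XOR of one uniform bit from every party, as in [10, 19].

These protocols evaluate a circuit with perfect security in the respective settings. By sequential composition, every finite prefix of an execution is simulated perfectly. Executions are finite with probability one. ∎

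## 5 PRIVACY

### 5.1 What Privacy Forces

We now prove (c)⇒(d).

**Product form.** Consider one protocol with error $\delta$, and a schedule $\pi$. Let $u_i$ be the string of bits that $P_i$ feeds and privately receives. For fixed $\pi$, there are finitely many $u=(u_1,\dots,u_m)$.

The event that an execution is $(\pi,u,y)$ is an intersection of events on $m+1$ independent random tapes. Therefore
$$\Pr[\pi,u,y\mid x]=W_\pi(u)\prod_i\mu_i(u_i,w_i).\tag{5}$$
Here $W_\pi(u)$ is the probability, over the hidden bits, that the circuits of $\pi$ give the recorded outputs on the recorded inputs. It is rational and does not depend on the protocol.

The factor $\mu_i(u_i,w_i)$ is the probability that $P_i$, on input $x_i$ and when handed the recorded outputs, feeds the recorded bits and outputs $y_i$. We set $\mu_i=0$ if $\pi$ is not a complete schedule of the protocol.

Define
$$G_i(u_i,w_{-i})=\sum_{u_{-i}}W_\pi(u)\prod_{j\ne i}\mu_j(u_j,w_j).$$
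Let $S_i(u_i,w_i)$ be the probability that $\mathsf{Sim}_i(w_i)$ produces a view containing $\pi$ and $u_i$. By privacy, the two sides of
$$\mu_i(u_i,w_i)\,G_i(u_i,w_{-i})=F(w)\,S_i(u_i,w_i)\tag{6}$$
differ by at most $\delta$, for all $i$, $u_i$ and $w$.

**Passing to the limit.** Take a sequence of protocols as in (c). Over all schedules, the $\mu_i$ and $S_i$ form a countable collection of numbers in $[0,1]$. Pass to a subsequence along which they all converge, and use the same letters for the limits. The sums defining $G_i$ are finite, so (6) holds exactly in the limit.

Fix a component $\mathcal C$ and a point $w^0=(x^0,y^0)$ in it. Choose $C$ so that the cost exceeds $C$ with probability at most $F(w^0)/2$. On input $x^0$, a protocol of error $\delta$ outputs $y^0$ at cost at most $C$ with probability at least $F(w^0)/2-\delta$.

Only finitely many schedules have such a cost. So for one of them, the limit function
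$$H(w)=\sum_uW_\pi(u)\prod_i\mu_i(u_i,w_i)$$
is positive at $w^0$. Fix this schedule.

Summing (6) over $u_i$ gives $H(w)=F(w)\sum_{u_i}S_i(u_i,w_i)$. Thus, on points, $H(w)/F(w)$ is a function of $w_i$ alone, for each $i$. It follows that for some constant $c>0$,
$$H(w)=cF(w)\quad\text{and}\quad\sum_{u_i}S_i(u_i,w_i)=c\qquad\text{for all }w\in\mathcal C.\tag{7}$$

**Proof of (D1).** Let $v$ be a value of $P_i$ in $\mathcal C$. By (7), some $u_i$ has $S_i(u_i,v)>0$. By (6), the profile of $v$ is then a multiple of $G_i(u_i,\cdot)$. There are finitely many strings $u_i$ and finitely many inputs, so finitely many types occur in $\mathcal C$.

**Proof of (D2).** Let $D$ be any derivation. Since $W_\pi$ is rational, the product rule gives
$$DH(w)=\sum_i\sum_{u_i}D\mu_i(u_i,w_i)\cdot G_i(u_i,w_{-i}).$$
Terms with $\mu_i=0$ vanish. In the other terms, (6) gives $G_i=F(w)S_i/\mu_i$. Dividing by $H(w)=cF(w)$, we obtain for $w\in\mathcal C$
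$$\frac{DH(w)}{H(w)}=\sum_ig_i(w_i),\qquad g_i(v)=\frac1c\sum_{u_i:\,\mu_i(u_i,v)>0}S_i(u_i,v)\frac{D\mu_i(u_i,v)}{\mu_i(u_i,v)}.$$

Let $n$ be a balanced vector supported in $\mathcal C$. Its entries sum to zero, so by (7) its cross ratio is $\rho=\prod_wH(w)^{n(w)}$. Hence
$$\frac{D\rho}{\rho}=\sum_i\sum_vg_i(v)\sum_{w:w_i=v}n(w)=0.$$
This holds for every derivation, so $\rho$ is algebraic.

Finally, the restriction of a balanced vector to a component is balanced. Every cross ratio is therefore a finite product of algebraic numbers. This completes the proof of Theorem 3.2. ∎

**Remark.** No finite ideal helper makes all functionalities exact. Suppose the parties may also call a fixed finite functionality whose probabilities generate the field $\mathbb K$. Then $W_\pi(u)\in\mathbb K$, and the same proof shows that every cross ratio lies in the countable set of numbers algebraic over $\mathbb K$.

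### 5.2 Exact Differentially Private Mechanisms

Let $\mathbb G$ be a finite abelian group. A mechanism $\mathcal M$ with *shared input* takes $x_i\in\mathbb G$ from each party and draws $y\sim\mathcal M(\cdot\mid\sum_ix_i)$ from a countable set. The *noise functionality* of a distribution $\nu$ on $\mathbb G$ has no inputs. It outputs uniform additive shares of one sample from $\nu$.

**Corollary 5.1.**

1. *A mechanism with shared input, whose output goes to all parties, is exactly realizable if and only if every ratio $\mathcal M(y\mid a)/\mathcal M(y\mid b)$ of positive probabilities is algebraic.*
2. *The noise functionality of $\nu$ is exactly realizable if and only if every $\nu(a)$ is algebraic.*

*Proof:* For part 1, fix $y$. Put $n=1$ on the points with output $y$ and input sum $a$, and $n=-1$ on those with output $y$ and input sum $b\ne a$. Each share occurs $|\mathbb G|^{m-2}$ times in both sets, so $n$ is balanced. Its cross ratio is $(\mathcal M(y\mid a)/\mathcal M(y\mid b))^{|\mathbb G|^{m-1}}$. This proves necessity.

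Conversely, (1) holds with $h_1=\max_a\mathcal M(y\mid a)$ and the other factors equal to 1. All points of a component have the same $y$, so components are finite.

For part 2, the same vector on output shares shows that the ratios $\nu(a)/\nu(b)$ of positive probabilities are algebraic. Since $\nu$ sums to one, its values are algebraic. The converse is immediate. ∎

Now let a count be shared modulo a fixed $Q\ge2$. We read a residue $s$ as its cyclic distance $|s|$ from 0. This equals the count when the count is at most $Q/2$. It also has sensitivity one even if a corrupt server shifts its share.

**Corollary 5.2.** *The mechanisms $|s|+\mathcal N_{\mathbb Z}(\sigma)$ and $|s|+\mathcal L_{\mathbb Z}(\tau)$ with shared input are exactly realizable precisely in the following cases.*

| Noise | Output to all parties | Output to $P_1$ only |
|---|---|---|
| $\mathcal N_{\mathbb Z}(\sigma)$ | $e^{1/\sigma^2}$ algebraic | never |
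| $\mathcal L_{\mathbb Z}(\tau)$ | $e^{1/\tau}$ algebraic | $e^{1/\tau}$ algebraic |

*In the realizable Gaussian case, the fully secure protocol has finite expected cost.*

*Proof:* The likelihood ratios are integer powers of $e^{1/(2\sigma^2)}$ and $e^{1/\tau}$, respectively. These numbers themselves occur at $y=0$ for $s=0$ against $s=1$. Corollary 5.1 gives the first column.

Suppose only $P_1$ receives $y$. Then all points form one component. For Gaussian noise, the likelihood ratio of $s=1$ to $s=0$ is $e^{(2y-1)/(2\sigma^2)}$. It is different for every $y$, so (D1) fails.

For Laplace noise and fixed $x_1$, all $y\le0$ have one type, and so do all $y\ge Q/2$. Thus (D1) holds. The vector in the proof of Corollary 5.1 is still balanced, so $e^{1/\tau}$ must be algebraic. If it is, then (1) holds with $h_1$ equal to the normalizing constant.

The cost bound is proved in Appendix A. ∎

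By the Hermite–Lindemann theorem, the Gaussian mechanism is not exactly realizable for any rational $\sigma^2$, although the central sampler of [6] is exact for these parameters. By Theorem 3.2(c), the expected cost must then be unbounded as $\lambda\to\infty$.

On the other hand, an arbitrarily small increase of $\sigma$ makes $e^{1/\sigma^2}$ rational. With public output, a coalition's view can then be simulated perfectly from its shares and the output. It inherits the central DP guarantee with no added failure probability.

## 6 COMPLEXITY

We now return to the task of [19]: two parties generate shares of the noise itself.

### 6.1 An Exact Truncated Sampler

Let $\sigma^2=L/(2\ln2)$ for a positive integer $L$, so that the Gaussian weight of $z$ is $2^{-z^2/L}$. Put $\theta=2^{-1/L}$. Let $\beta$ and $L'$ be the least powers of two with $\beta\ge\sqrt L$ and $L'\ge L$.

The sampler of [19] splits the exponent into bits and rounds one coin per bit. We split the fractional part of the exponent into two additive shares, and let each party toss the coin for its own share.

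> **Algorithm 2: ExactSampling-$\mathcal N_{\mathbb Z,N}(\sigma)$**
>
> **repeat** with fresh randomness
>
> 1. Draw a hidden sign, a hidden uniform $j\in[0,\beta)$ and a hidden uniform $b_1\in[0,L')$. Let $g$ count the leading ones among $\lceil N/\beta\rceil$ hidden bits. Set $z=\pm(g\beta+j)$.
> 2. Publicly reject if $|z|\ge N$, if $z$ is zero with a negative sign, or if $b_1\ge L$.
> 3. Write $z^2=aL+b$ with $0\le b<L$. Set $b_2=(b-b_1)\bmod L$ and $c=(b_1+b_2-b)/L\in\{0,1\}$. Give $b_i$ to $P_i$.
> 4. $P_i$ feeds a bit that is 1 with probability $2\theta^{b_i}-1$. Let $\xi_i$ be its OR with a fresh hidden bit.
> 5. Publicly accept if $\xi_1=\xi_2=1$ and $a-g+1-c$ fresh hidden bits are all 1. Otherwise reject.
>
> **until** accept. Output uniform shares of $z$ modulo $Q$.

The count in step 5 is nonnegative, because $z^2\ge g^2L$ gives $a\ge g^2\ge g$.

**Theorem 6.1.** *Let $\sigma^2=L/(2\ln2)$ with $L$ a positive integer, let $N\ge2\sqrt L$, and let $Q\ge2N$ be a power of two. In the model of Section 3.1, Algorithm 2 is a fully secure two-party protocol for the noise functionality of $\mathcal N_{\mathbb Z,N}(\sigma)$. Its expected cost is $O(N^2/\sigma^2+\log^2Q)$.*

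*Proof:* Each pair $(z,b_1)$ with $|z|<N$ and $b_1<L$ reaches step 3 with probability $2^{-g}/(4\beta L')$. An honest party has $\xi_i=1$ with probability $\theta^{b_i}$.

Suppose $P_1$ is corrupt, and fix its coins and its view of earlier trials. Then $\xi_1=1$ with a probability $q(b_1)\in\{1/2,1\}$. Since $\theta^{b_2}=\theta^{b-b_1}2^{-c}$,
$$\Pr[z,\ b_1,\ \text{accept}]=\frac{2^{-g}}{4\beta L'}\,q(b_1)\,\theta^{b_2}\,2^{-(a-g+1-c)}=\frac{q(b_1)\theta^{-b_1}}{8\beta L'}\cdot2^{-z^2/L}.$$

So an accepted $z$ has exactly the target law and is independent of the adversary's view. The simulator runs the protocol itself and replaces the final share by the uniform share that it receives from the functionality.

For fixed $z$, the map $b_1\mapsto b_2$ is a bijection of $[0,L)$. The same argument therefore applies to a corrupt $P_2$, and it includes honest behavior.

We have $L/L'\ge1/2$ and $\sum_{|z|<\beta}2^{-z^2/L}\ge\beta/16$. Summing the display shows that each trial accepts with probability at least $1/512$, whatever the corrupt party does.

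In one trial, squaring, division and sharing cost $O(\log^2Q)$. Computing $g$ costs $O(N/\beta)$. Step 5 converts a number at most $N^2/L+1$ to unary, at cost $O(N^2/L)$. ∎

Take $N=\Theta(\sigma\sqrt\lambda)$ and $Q=O(N)$. Then the expected cost is $O(\lambda+\log^2(\sigma\lambda))$, and truncation is the only error left. The circuit of [19] uses $O(\lambda\log(\lambda\sigma))$ AND gates per trial. This comparison concerns single samples, since batching can make biased coins cheaper [7].

The unbounded loop is necessary when $L>1$. If the worst-case cost were bounded, each party would have finitely many deterministic strategies. After writing each hidden bit as an XOR of the parties' bits, the noise would be a function of two independent finite variables. By privacy, it would be independent of each. By [16], its probabilities would then be rational, but the ratio of those of 1 and 0 is $2^{-1/L}$.

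### 6.2 A Lower Bound

**Theorem 6.2.** *Suppose a two-party protocol for the noise functionality of $\nu$ on $\mathbb Z_Q$ is 1-private with error $\delta$ and has expected cost $C$. Then every $z$ with $\nu(z)>0$ and $\nu(z)\ge16\delta$ satisfies*
$$24C\ge\log_2(1/\nu(z))-2\log_2Q-9.$$

*Proof:* Let $V_i=(\pi,u_i,y_i)$, and let $Z$ be the sum of the shares. In the notation of (5), call $V_i$ *bad* if its cost exceeds $8C$ or if $\mu_i<\eta:=2^{-8C-4}/Q$.

The bits that $P_i$ feeds or receives, including public ones, determine $(\pi,u_i)$. So at most $2^{8C+1}Q$ possible values of $V_i$ have cost at most $8C$. Each occurs with probability at most its $\mu_i$. Together with Markov's inequality, this shows that $V_i$ is bad with probability at most $1/4$.

In the ideal experiment, $V_i$ is independent of $Z$. Hence, in the real one,
$$\Pr[V_i\text{ bad},\ Z=z]\le(\tfrac14+\delta)\nu(z)+\delta.$$
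The probability that $Z=z$ and neither $V_i$ is bad is therefore at least $(\frac12-2\delta)\nu(z)-3\delta>0$.

Take such an execution. It uses at most $8C$ hidden bits, so $W_\pi(u)\ge2^{-8C}$. By (5), its probability is at least $2^{-8C}\eta^2$. Thus $2\nu(z)\ge\nu(z)+\delta\ge2^{-24C-8}Q^{-2}$. ∎

For the truncated law, take $\delta=0$ and $z=N-1$. This gives $C\ge\Omega(N^2/\sigma^2)-O(\log Q)$. So Theorem 6.1 is optimal up to a constant factor as $N/\sigma\to\infty$ with $N/\sigma\ge\log Q$.

For the untruncated law modulo $Q$, fix $\sigma$ and let $2\sigma\sqrt\lambda\le Q\le2^{o(\lambda)}$. The residue $z=\lfloor\sigma\sqrt\lambda\rfloor$ has probability $e^{-(1/2+o(1))\lambda}$. Error $2^{-\lambda}$ therefore requires $C=\Omega(\lambda)$.

In contrast, Corollary 5.2 releases a noisy count from a fixed range, for suitable $\sigma$, at a cost independent of $\lambda$. It does so without ever holding a sample of the untruncated noise.

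## 7 RELATED WORK

The closest work is that of Kopp and Wiltshire-Gordon [16], building on Yao [20]. The role of algebraic numbers in hiding a coin is their discovery. Their impossibility proof uses dual varieties, where ours uses derivations. Theorem 3.2 adds inputs, private outputs, countable output sets, interaction, and vanishing statistical error. These change the answer: transcendental local factors become attainable, a finiteness condition appears, and the honest-majority threshold for algebraic biases disappears.

Ben Dov et al. [4] characterize what a single sampler with fair bits can produce in time independent of its output. Their finite-support condition is a precursor of (D1). Data and Prabhakaran [8] study two-party randomized functions without an ideal evaluator. Replacing a mediator by cheap talk is usually studied under a rationality assumption on the probabilities [3, 13].

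Secure noise generation began with Dwork et al. [10] and was developed in [7, 19]. Fu and Wang [11, 12] benchmark and accelerate these bitwise samplers, which have nonzero statistical error. Choosing privacy parameters to make probabilities rational is familiar from the central model [2].

Our constructions reuse several known ideas. Comparing one uniform number with monotone approximations is standard for Bernoulli factories [18]. The product form (5) is the usual rectangle property of protocols. Base-two Gaussian weights and products of acceptance coins come from Ducas et al. [9]. Local exponentiation of additive shares appears in Kelkar et al. [15].

## 8 CONCLUSION

For finite inputs, countable outputs and a public traffic pattern, we characterized the randomized functionalities that MPC can compute with perfect security. The same condition decides whether the error can vanish at stochastically bounded cost. It also accounts for the three errors in secure discrete Gaussian sampling. Truncation reflects the finiteness condition, and rounding reflects transcendence. For two parties, a cap on the number of trials excludes irrational noise probabilities.

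Two questions remain open: whether a hidden traffic pattern enlarges the class when there are three or more parties, and what the optimal cost of the exact Gaussian mechanism is.

## A PROOF OF THE COST BOUND IN COROLLARY 5.2

Constants in this proof may depend on $m$, $Q$ and $\sigma$. Each component consists of the points with one output $y$. It is finite, so Section 4.2 is not needed. Start it in round $|y|+1$.

Put $\vartheta=e^{1/(2\sigma^2)}$, and let $\Theta\ge1$ be the sum of the Gaussian weights. Then
$$F(w)=\vartheta^{\,2y|s|-|s|^2}\cdot e^{-y^2/(2\sigma^2)}/\Theta.$$
The first factor serves as $A(w)$ and the rest as $h_1$. Use one $\alpha$ with $\mathbb Q(\alpha)=\mathbb Q(\vartheta)$ for all components.

The exponent of $\vartheta$ is $O(|y|+1)$ in absolute value. After a denominator is moved into $h_1$, we can take $a_w$ of degree less than $d$, with coefficients of $O(|y|+1)$ bits. All $h_i$ are at most 1, and $F(w)\ge2^{-O(y^2+1)}$.

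In round $k$, only outputs with $|y|<k$ have started. Rounding changes $M_k(w)$ by at most $2^{O(k)-b_k}$, so $b_k=O(k^2)$ suffices for (4). Round $k$ therefore costs $\mathrm{poly}(k)$.

Finally, $\epsilon_k\le2^{-k/2}$ whenever $|y|<k/2$. By (4),
$$\Pr[K>k]\le\Pr[|y|\ge k/2]+\tfrac54\,2^{-k/2}=O(2^{-k/2}).$$
The expected cost is therefore finite. ∎
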